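# The Exact Limit of Cycle Bounds for Kemeny Rankings in Condorcet's Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Search algorithms for Kemeny rankings rely on lower bounds obtained from cycles in the pairwise majority graph. We ask what fraction of the optimal cost these bounds certify in a large noisy election. We work in Condorcet's model, where each of a fixed number of voters orders each pair of candidates correctly, independently, with a fixed probability $p\in[1/2,1)$. As the number of candidates grows, the fraction certified by the linear programming bound converges in probability, and we give its limit in closed form for every $p$. The best sequence of greedy 3-cycle subtractions has the same limit. The limit depends only on the ratio of correctly to incorrectly directed edge weight, and it has a phase transition at each of the ratios $4\cos^2(\pi/N)$, $N=4,5,\ldots$. We also determine exactly when, in this model, overlapping cycles beat edge-disjoint cycles by a constant factor.

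## Introduction

When several agents rank the same candidates, the *Kemeny rule* selects a ranking with the fewest pairwise disagreements with their votes. The rule is the maximum likelihood estimator in *Condorcet's model*, where there is a correct ranking and each voter orders each pair correctly with probability $p$, independently [15]. Computing a Kemeny ranking is NP-hard [3], so exact algorithms use search, and search needs lower bounds.

Davenport and Kalagnanam [8] obtained bounds from edge-disjoint cycles in the pairwise majority graph. Conitzer, Davenport and Kalagnanam [7] let the cycles overlap, first greedily and then fractionally, and showed that the best fractional bound is the value of a polynomial-size linear program. They separated the three families by small examples. They also tested the linear program in Condorcet's model, with five voters and up to 40 candidates, and found it nearly exact.

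In this paper, we determine the value that this experiment approaches as the number of candidates grows. Let $\lambda$ be the ratio of expected edge weight that agrees with the correct ranking to expected edge weight that disagrees with it. For $1\le\lambda<4$, write $\lambda=4\cos^2\omega$ with $0<\omega\le\pi/3$, and let $k=\lfloor\pi/\omega\rfloor-1$. We prove that the ratio of the linear programming bound to the optimal cost tends to

$$\Phi(\lambda)=1-\frac{\eta}{3},\qquad\text{where}\quad \eta=\frac{4-\lambda}{\,k+1-\tan((k+1)\omega)/\tan\omega\,}.\tag{1}$$

For $\lambda\ge4$ the limit is $\Phi(\lambda)=1$.

The integer $k$ has a simple meaning. An asymptotically optimal solution of the linear program cuts the correct ranking into $k$ *tiers*, and puts the value $1/3$ on every edge inside a tier, whatever its direction. The number of tiers increases by one at each of
$$\lambda=2,\quad \frac{3+\sqrt5}{2},\quad 3,\quad\ldots,\quad 4\cos^2\frac{\pi}{N},\quad\ldots$$
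These are the Beraha numbers, known from the study of chromatic polynomials [4]. Most of the paper is devoted to a packing of 3-cycles that matches the tier solution.

Earlier work on these bounds is largely experimental or worst-case. Ali and Meilă [2] observed distinct regimes of consensus in experiments. Ailon, Charikar and Newman [1] proved constant-factor guarantees for rounding the linear program. Chen et al. [6] characterized the tournaments on which it is exact for all weights, and Song, Yang and Zang [14] made their result algorithmic. Nutov and Yuster [12] showed that integral and fractional cycle packings of an unweighted digraph on $m$ vertices differ by $o(m^2)$, which does not identify either value.

On the probabilistic side, Braverman and Mossel [5] find an optimal ranking in polynomial time with high probability, for one vote and fixed $p>1/2$, by a different method. The closest analysis of a relaxation that we know is that of Del Pia, Khajavirad and Kunisky [9], who give separate necessary and sufficient conditions for the metric relaxation to recover a planted bisection. We know of no earlier determination of the limit (1), even for one voter. In that case our result gives the asymptotic maximum number of edge-disjoint 3-cycles in a transitive tournament whose edges are reversed at random with any fixed probability.

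## Definitions

### The Kemeny problem and its bounds

The *pairwise majority graph* has an edge from $a$ to $b$ if more votes prefer $a$ to $b$ than the reverse. The weight $w_e$ of the edge is the margin. The *cost* of a ranking is the total weight of the edges that it contradicts. Kemeny rankings are the rankings of minimum cost, which we denote by OPT.

We consider the best bound from each of the three families in [7].

- DISJ is the maximum of $\sum_c\min_{e\in c}w_e$ over families of edge-disjoint cycles.
- SEQ is the largest total obtainable by repeatedly choosing a cycle, subtracting its smallest remaining weight from all its edges, and adding that amount to the total. $\mathrm{SEQ}_3$ is the same quantity with only 3-cycles allowed.
- LP is the maximum value of a fractional packing of cycles with edge capacities $w_e$. By duality it is the value of the following program.

**Linear Program 1**
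minimize $\sum_e w_ex_e$
subject to $\sum_{e\in c}x_e\ge1$ for every cycle $c$, and $x\ge0$.

It is shown in [7] that $\mathrm{DISJ}\le\mathrm{SEQ}\le\mathrm{LP}\le\mathrm{OPT}$, and that LP is also the value of the usual program with transitivity constraints on triples. If all weights are equal, then $\mathrm{DISJ}=\mathrm{SEQ}$.

### The noise model

The candidates are $1,\ldots,m$, in the correct order, and $M=\binom m2$. Fix an integer-valued random variable $W$ with $|W|\le n$. Each pair $a<b$ receives an independent copy of $W$ as its margin. A positive margin gives a *forward* edge $(a,b)$ of weight $W$, and a negative margin gives a *backward* edge $(b,a)$ of weight $-W$. Let
$$\alpha=\mathbb E\max(W,0),\qquad \beta=\mathbb E\max(-W,0),\qquad \lambda=\alpha/\beta .$$
We always assume $\alpha\ge\beta>0$.

Condorcet's model with $n$ voters is the case $W=2\,\mathrm{Bin}(n,p)-n$, with $1/2\le p<1$. As in [7], pairs are treated independently, so an individual vote need not be transitive. The distribution of $W$ stays fixed as $m\to\infty$, and all asymptotic statements about the graph hold with probability tending to 1.

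Our main result is the following.

**Theorem 1** *In this model, $\mathrm{OPT}=(\beta+o(1))M$, and each of $\mathrm{SEQ}_3$, $\mathrm{SEQ}$ and $\mathrm{LP}$ equals $(\beta\,\Phi(\lambda)+o(1))M$.*

The next three sections prove it. The first few pieces of $\Phi$ are:

| Range of $\lambda$ | Tiers | $\Phi(\lambda)$ |
|---|---|---|
| $[1,2]$ | 2 | $(\lambda+3)/6$ |
| $[2,(3+\sqrt5)/2]$ | 3 | $(\lambda^2+5\lambda-4)/(9\lambda-6)$ |
| $[(3+\sqrt5)/2,3]$ | 4 | $(\lambda^2+7\lambda-13)/(12\lambda-18)$ |

## Upper bounds based on tiers

For a probability vector $g$ of any finite length, padded with zeros, let
$$Q_\lambda(g)=2\sum_i g_ig_{i+1}-(\lambda-2)\sum_i g_i^2 .$$

**Theorem 2** *For every fixed $g$, $\mathrm{LP}\le\beta\,(1-Q_\lambda(g)/3+o(1))M$.*

**Proof:** Cut the correct ranking into consecutive tiers of sizes $(g_i+o(1))m$, and let $t(a)$ be the tier of $a$. Let $x_{(a,b)}$ be $(1+t(a)-t(b))/3$, truncated to $[0,1]$.

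Consider a cycle with no edge of value 1. Each of its edges has at least its untruncated value. The untruncated values sum to one third of the length of the cycle, which is at least 1. Hence $x$ is feasible.

Edges inside a tier have value $1/3$, and forward edges between tiers have value 0. Backward edges between tiers have value $2/3$ if the tiers are adjacent and 1 otherwise. By the law of large numbers, the objective divided by $M$ tends to
$$\frac{\alpha+\beta}{3}\sum_i g_i^2+\frac{4\beta}{3}\sum_i g_ig_{i+1}+\beta\Big(1-\sum_i g_i^2-2\sum_i g_ig_{i+1}\Big),$$
which equals $\beta(1-Q_\lambda(g)/3)$. ■

We now choose the tiers. Let $1\le\lambda<4$, with $\omega$ and $k$ as in (1). Then $k\ge2$ and $(k+1)\omega\le\pi<(k+2)\omega$. Put
$$s_j=\sin j\omega,\qquad h_j=s_js_{j+1},\qquad y_j=h_1+\cdots+h_j,$$
with $y_j=0$ for $j\le0$. Note that $h_0=h_{-1}=0$. Since $2h_j=\cos\omega-\cos(2j+1)\omega$ and $\lambda-2=2\cos2\omega$, every integer $j$ satisfies
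$$h_{j-1}+h_{j+1}-(\lambda-2)h_j=h_1.\tag{2}$$
Define
$$\nu=-\frac{s_{k+2}}{s_k},\qquad X=y_k+\nu y_{k-1},\qquad g_i=\frac{h_i+\nu h_{i-1}}{X}\quad(1\le i\le k).\tag{3}$$
We have $0<\nu\le1$, because $s_{k+2}<0<s_k$ and $s_k+s_{k+2}=2s_{k+1}\cos\omega\ge0$. Also $h_{k+1}=-\nu h_k$.

**Lemma 1** *The vector (3) is a probability vector with $g_i$ proportional to $s_is_{k+1-i}$, and $Q_\lambda(g)=(1+\nu)h_1/X=\eta$.*

**Proof:** The entries sum to 1 by the definition of $X$. The identity $s_{i+1}s_k-s_{k+2}s_{i-1}=s_2s_{k+1-i}$ shows that $g_i$ is a positive multiple of $s_is_{k+1-i}$. The formula for $g_i$ therefore vanishes at $i=0$ and $i=k+1$. By (2),
$$g_{i-1}+g_{i+1}-(\lambda-2)g_i=(1+\nu)h_1/X\qquad(1\le i\le k).$$
Multiplying by $g_i$ and summing shows that this constant is $Q_\lambda(g)$.

To evaluate it, let $c=\cos(k+1)\omega$. The numbers $2s_is_{k+1-i}=\cos((2i-k-1)\omega)-c$ sum to $s_k/s_1-kc$. They satisfy the displayed recurrence with constant $-(4-\lambda)c$. Hence $Q_\lambda(g)=(4-\lambda)/(k-s_k/(s_1c))$. Substituting $s_k=s_{k+1}\cos\omega-cs_1$ gives $\eta$. ■

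## Lower bounds based on a continuum of candidates

In this section the candidates are the points of $[0,1]$. A *packing* is a finite measure on triples $(a,b,c)$, each read as the cycle $a\to b\to c\to a$. Its *load* is the sum of its marginals on $(a,b)$, $(b,c)$ and $(c,a)$. A packing is *$\lambda$-feasible* if its load has a density that is at most $\lambda$ on forward pairs and at most 1 on backward pairs.

**Theorem 3** *If $1<\lambda<4$ and $\pi/\omega$ is not an integer, there is a $\lambda$-feasible packing of total mass $\Phi(\lambda)/2$.*

The *ratio* of an edge is its smaller endpoint divided by its larger endpoint. All of our density bounds will be step functions of the ratio. In each direction, the edges with ratio in $[\rho,\rho']$ have area $(\rho'-\rho)/2$. We use two kinds of building block.

### Bands

The first kind loads both directions equally.

**Lemma 2** *For $0\le\rho<1$, there is a packing $\mathrm{Band}(\rho)$ whose load has density 1 on all edges of ratio at least $\rho$, in both directions, and density 0 elsewhere. Its mass is $(1-\rho)/3$.*

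**Proof:** The mass follows from the load. For $\rho=0$, take one third of Lebesgue measure on $[0,1]^3$.

For $\rho>0$ and $j\ge0$, let $I_j=(\rho^{j+1},\rho^j]$. Let $\ell_j$ be its length, and let $\varphi_j$ be the increasing affine map from $(0,1]$ onto $I_j$. The edges to be covered are the squares $I_j^2$ and the sets $J_j$ of edges, in either direction, between $\varphi_{j+1}(z)$ and $\varphi_j(z')$ with $z\ge z'$. Each direction of $J_j$ has area $\ell_j\ell_{j+1}/2$.

Let $U,V$ be independent and uniform on $(0,1]$, and put $\varphi_{-1}=\varphi_0$. For each $j\ge0$, form the cycle
$$\big(\varphi_j(U),\ \varphi_j(V),\ \varphi_{j+1}(U+V)\big)\quad\text{if }U+V\le1,$$
$$\big(\varphi_j(U),\ \varphi_j(V),\ \varphi_{j-1}(U+V-1)\big)\quad\text{otherwise.}$$
Give its distribution total mass $\theta\ell_j^2$, where $\theta=\rho/(1+\rho^2)\le1/2$.

The first edge of this cycle puts density $\theta$ on $I_j^2$. In the first case, the other two edges spread mass $\theta\ell_j^2/2$ uniformly over each direction of $J_j$. In the second case they do the same for $J_{j-1}$ if $j\ge1$, and they put a further density $\theta$ on $I_0^2$ if $j=0$.

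Each direction of $J_j$ thus receives mass $\theta(\ell_j^2+\ell_{j+1}^2)/2=\ell_j\ell_{j+1}/2$, which is density 1. Each square $I_j^2$ has constant density $\theta$ or $2\theta$, which is at most 1. Raise it to 1 by adding a multiple of Lebesgue measure on $I_j^3$. ■

### Fans

Let $P,P'$ be nondecreasing triples of nonnegative numbers. The *fan* $PP'$ of *weight* $\mu$ is the image of $\mu$ times Lebesgue measure on $\mathbb R_+^2$ under $(t,t')\mapsto tP+t'P'$, restricted to triples with last coordinate at most 1. A cycle $(a,b,c)$ in a fan has a forward *first* edge $(a,b)$, a forward *second* edge $(b,c)$, and a backward *closing* edge $(c,a)$.

For each of these edges, take the absolute value of the $2\times2$ determinant formed by the corresponding coordinates of $P$ and $P'$, and suppose it is nonzero. Before the restriction, the edge has density $\mu$ divided by this determinant, on all ratios between its ratio in $P$ and its ratio in $P'$.

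Inside $[0,1]^2$, the restriction does not change the densities of the second and closing edges, since both contain $c$. It can only lower the density of the first edge. We use the unrestricted density as an upper bound for that edge.

Our first fans are spanned by consecutive triples of the sequence $y_j$. They play the role of a field of extremals in the calculus of variations. Their determinants are
$$D_j=y_j^2-y_{j-1}y_{j+1},\qquad E_j=y_jy_{j+1}-y_{j-1}y_{j+2}.$$

**Lemma 3** *(i) $\lambda D_j=E_j+E_{j-1}$ for $j\ge1$. (ii) $D_j\ge h_1y_j$ for $1\le j\le k-1$. (iii) $\lambda h_j^2=(h_{j-1}+h_j)(h_j+h_{j+1})$ for all $j$.*

**Proof:** (i) Subtracting two consecutive instances of (2) gives
$$L_j:=y_{j+2}-\lambda y_{j+1}+2(\lambda-1)y_j-\lambda y_{j-1}+y_{j-2}=0\qquad(j\ge0).$$
Let $\Omega_j=E_j+E_{j-1}-\lambda D_j$. Then $\Omega_0=0$, and expanding shows that $\Omega_j-\Omega_{j-1}=y_jL_{j-1}-y_{j-1}L_j=0$.

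(ii) We have $D_j=y_jh_j-y_{j-1}h_{j+1}$ and $h_j-h_1=s_{j-1}s_{j+2}$. Therefore
$$D_j-h_1y_j=\frac{s_{j+2}}{s_j}\,(h_{j-1}y_j-h_jy_{j-1}).$$
The first factor is nonnegative for $j\le k-1$. The quotient $h_{i+1}/h_i=\cos2\omega+\sin2\omega\cot i\omega$ decreases for $1\le i\le k-1$, so $h_{j-1}h_{i+1}\ge h_jh_i$ for $1\le i<j$. Summing over $i$ shows that the second factor is nonnegative too.

(iii) This follows from $h_{j-1}+h_j=2s_j^2\cos\omega$. ■

### The packing

**Proof of Theorem 3:** Since $\pi/\omega$ is not an integer, $h_1,\ldots,h_k$ are positive. Write
$$A=y_{k-2},\quad B=y_{k-1},\quad C=y_k,\quad u=B-A,\quad v=C-B,\quad D=D_{k-1},\quad E=E_{k-1}.$$

*Step 1: the outer fans.* Let $r_j=y_{j-1}/y_j$. By Lemma 3(ii), $0=r_1<\cdots<r_k<1$. For $1\le j\le k-2$, take the fan spanned by $(y_{j-1},y_j,y_{j+1})$ and $(y_j,y_{j+1},y_{j+2})$, with weight $E_j>0$. Its densities are:

- $E_j/D_j$ on $[r_j,r_{j+1}]$ for the first edge;
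- $E_j/D_{j+1}$ on $[r_{j+1},r_{j+2}]$ for the second edge;
- 1 on $[r_jr_{j+1},r_{j+1}r_{j+2}]$ for the closing edge.

Together these fans give backward density 1 on $[0,A/C]$. By Lemma 3(i) and $E_0=0$, their forward density is at most $\lambda$ on $[0,A/B]$ and at most $\lambda-E/D$ on $[A/B,B/C]$. The following capacities remain:
$$\text{backward: }1\text{ on }[A/C,1];\qquad\text{forward: }E/D\text{ on }[A/B,B/C],\quad\lambda\text{ on }[B/C,1].\tag{4}$$
This is also true for $k=2$, when $A=0$ and there are no outer fans.

*Step 2: some identities.* Recall that $X=C+\nu B$. Define
$$Y=B+\nu A,\quad H=X-Y=v+\nu u,\quad G=BY^2-AX^2,\quad \xi=Y/X,\quad\zeta=A/B .$$
Lemma 3(iii) at $j=k$ gives
$$\lambda v=(1-\nu)(u+v).\tag{5}$$
With (2) at $j=k$, this yields $H=h_1$. Using $y_{k+1}=C-\nu v$, direct expansion gives
$$D=BY-AX,\qquad \nu D=BX-CY,\qquad E=CY-AX=D+vY,$$
$$BH=\nu D+vY,\qquad G=YD-AXH.\tag{6}$$
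Lemma 3(ii) says that $D\ge BH$. Hence $\xi-\zeta=D/(BX)\ge H/X=1-\xi$, and so $\zeta\le2\xi-1<\xi^2$. Thus $G>0$ and
$$A/C\le\zeta\le\zeta/\xi<\xi<B/C<1 .$$

*Step 3: the inner fans and the bands.* Put
$$\Delta=\nu D^2+vAXH,\qquad \gamma=\frac{\nu vBHX}{\Delta},$$
$$d_2=\frac{\gamma BH}{vX},\qquad d_1=1-d_2,\qquad d_3=\frac{\gamma G}{XD},\qquad\kappa=d_2-d_3 .$$
Since $BH\le D$, we have $d_2=\nu B^2H^2/\Delta\le1$, so $d_1\ge0$. By (6), $BHD-vG=\Delta$, so
$$\kappa=\frac{\gamma\Delta}{vXD}=\frac{\nu BH}{D}\in(0,1].$$

Take the three fans spanned by pairs of the triples
$$P=(A,B,C),\qquad R=(Y,X,X),\qquad S=(AX,BY,BX),$$
with the weights below. The densities follow from (6).

| Fan | Weight | First edge | Second edge | Closing edge |
|---|---|---|---|---|
| $PR$ | $d_1E$ | $d_1E/D$ on $[\zeta,\xi]$ | $d_1E/(vX)$ on $[B/C,1]$ | $d_1$ on $[A/C,\xi]$ |
| $PS$ | $\gamma ABH$ | $\gamma$ on $[\zeta,\zeta/\xi]$ | $\gamma AH/(\nu D)$ on $[\xi,B/C]$ | $d_2$ on $[A/C,\zeta]$ |
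| $SR$ | $\gamma G$ | $\gamma$ on $[\zeta/\xi,\xi]$ | $\gamma G/(BXH)$ on $[\xi,1]$ | $d_3$ on $[\zeta,\xi]$ |

If $A=0$, we omit $PS$. Its row remains correct, because each entry then has zero density or a range of zero length.

Finally, add $\kappa\,\mathrm{Band}(\zeta)+(1-\kappa)\,\mathrm{Band}(\xi)$. In both directions, this has density $\kappa$ on $[\zeta,\xi]$ and density 1 on $[\xi,1]$.

*Step 4: feasibility.* We compare the load added in Step 3 with (4). The backward density is $d_1+d_2=1$ on $[A/C,\zeta]$, it is $d_1+d_3+\kappa=1$ on $[\zeta,\xi]$, and it is 1 on $[\xi,1]$. There are three forward ranges.

On $[\zeta,\xi]$, the density is at most $d_1E/D+\gamma+\kappa$. By (6), $XD-G=BHY$, so
$$\gamma-d_3=\frac{\gamma BHY}{XD}=\frac{d_2vY}{D}.$$
Hence $\gamma+\kappa=d_2E/D$, and the density is at most $E/D$.

On $[\xi,B/C]$, the fans contribute
$$\frac{\gamma AH}{\nu D}+\frac{\gamma G}{BXH}=\frac{v\,(ABXH^2+\nu DG)}{\Delta D}=\frac{vY}{D}.$$
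The last step uses $AXH\cdot BH+\nu DG=Y\Delta$, which follows from the second line of (6). With the bands, the density is $1+vY/D=E/D$.

On $[B/C,1]$, the fans contribute some constant $\sigma$. The second edges of the inner fans have the same total mass as their closing edges, so
$$\frac{vY}{D}\Big(\frac BC-\xi\Big)+\sigma\Big(1-\frac BC\Big)=\Big(\xi-\frac AC\Big)-\kappa(\xi-\zeta).$$
Note that $\kappa(\xi-\zeta)=\nu H/X$. Multiplying by $CX$ gives $\sigma vX=E-\nu CH-\nu vY$. Substitute $E=X(u+v)-CH$ and $Y=X-H$. Since $C+\nu C-\nu v=X$, we obtain
$$\sigma v=u+v-\nu v-H=u-\nu u-\nu v .$$
By (5), $\sigma=\lambda-1$. With the bands, the density is $\lambda$. The packing is therefore $\lambda$-feasible.

*Step 5: the mass.* By Lemmas 1 and 2, the bands have total mass
$$\frac{(1-\xi)+\kappa(\xi-\zeta)}{3}=\frac{(1+\nu)H}{3X}=\frac\eta3 .$$
Half of their load is backward, so their backward load is $\eta/2$. The backward density is exactly 1 everywhere, so the total backward load is $1/2$. Each cycle in a fan has one backward edge, so the fans have mass $1/2-\eta/2$. The total mass is $1/2-\eta/6=\Phi(\lambda)/2$. ■

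## From the continuum to random elections

We use the theorem of Frankl and Rödl [10], in the form due to Pippenger (see [13]). For every $\varepsilon>0$ there are $\delta_0>0$ and $d_0$ with the following property. Suppose that a 3-uniform hypergraph has all degrees within $(1\pm\delta_0)d$ for some $d\ge d_0$, and that any two vertices lie in at most $\delta_0d$ common edges. Then some matching covers all but an $\varepsilon$ fraction of the vertices.

Rounding fractional packings with this theorem is the method of Haxell and Rödl [11] and of Nutov and Yuster [12]. Here we must also respect the rule that each chosen cycle gives up its entire minimum weight.

**Theorem 4** *If there is a $\lambda$-feasible packing of mass $\mu$, then $\mathrm{SEQ}_3\ge(\beta\mu-o(1))m^2$.*

**Proof:** Fix a large integer $L$, and then a small $\delta>0$. Cut $[0,1]$ into $L$ equal intervals. Cut the candidates into $L$ consecutive blocks of size $m'=\lfloor m/L\rfloor$, ignoring any left over. For an ordered triple $\tau$ of distinct intervals, let $\mu_\tau$ be the mass of the packing on their product. The load on the $L$ diagonal squares is at most $\lambda/L$, so $\sum_\tau\mu_\tau\ge\mu-\lambda/L$.

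For each pair of blocks and each $w\ne0$, create $\lfloor\Pr(W=w)/\delta\rfloor$ *bundles*. Assign each pair of candidates with margin $w$ to one of these bundles or to none, independently, with probability $\delta/\Pr(W=w)$ for each bundle. Each bundle is then a random bipartite graph of density $\delta$ whose edges have a common direction and weight. Let $K=\beta/\delta-n^2$. The weights of the bundles from block $i$ to block $j$ sum to at least $\lambda K$ if $i<j$, and to at least $K$ if $i>j$.

First we make a schedule, treating each bundle as a single edge. Give each $\tau$ the target $KL^2\mu_\tau$. By feasibility, the targets that use an ordered pair of blocks sum to at most the weight available there. Process the triples in turn. While the total for $\tau$ is at least $n$ below its target, choose a bundle of positive remaining weight on each side of $\tau$, and subtract the smallest of the three remaining weights from all three. Such bundles exist because no target is ever exceeded. The schedule does not depend on $m$, and it collects at least
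$$KL^2(\mu-\lambda/L)-nL^3 .$$

Now we carry out the schedule in the graph. The three bundles of a step are independent random bipartite graphs. By Chernoff's bound, each has $(\delta+o(1))m'^2$ edges, and each of these edges lies in $(\delta^2+o(1))m'$ of the 3-cycles that the bundles form. Two edges lie in at most one common 3-cycle. The matching theorem, applied to the hypergraph of these 3-cycles, gives $(\delta-o(1))m'^2$ that are edge-disjoint.

Call an edge *exceptional* if its remaining weight differs from that of its bundle in the schedule. Initially no edge is exceptional. At each step, discard the cycles that contain an exceptional edge, and subtract the minimum weight from each of the others. Each of these yields exactly the scheduled amount. By induction over the finitely many steps, there are always only $o(m^2)$ exceptional edges. Therefore
$$\mathrm{SEQ}_3\ge\big((\beta-n^2\delta)(\mu-\lambda/L)-nL\delta-o(1)\big)m^2 .$$
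Let $\delta\to0$ and then $L\to\infty$. ■

We can now assemble the main result.

**Proof of Theorem 1:** The correct ranking costs $(\beta+o(1))M$. The cost of any fixed ranking is a sum of $M$ independent terms in $[0,n]$, each of mean at least $\beta$. By Hoeffding's inequality, it is below $\beta M-m^{5/3}$ with probability at most $\exp(-4m^{4/3}/n^2)=o(1/m!)$. A union bound gives $\mathrm{OPT}=(\beta+o(1))M$.

The upper bound on LP follows from Theorem 2 and Lemma 1 if $\lambda<4$, and from $\mathrm{LP}\le\mathrm{OPT}$ otherwise.

Since $\mathrm{SEQ}_3\le\mathrm{SEQ}\le\mathrm{LP}$, Theorem 4 reduces the lower bound to finding $\lambda$-feasible packings of mass arbitrarily close to $\Phi(\lambda)/2$. Theorem 3 covers all but two cases. If $\pi/\omega$ is an integer, take the packing for a slightly larger $\lambda'$ and multiply it by $\lambda/\lambda'$. This suffices because (1) is continuous from the right. If $\lambda\ge4$, take the packings for $\lambda'$ increasing to 4, for which $\Phi(\lambda')\to1$. ■

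## Phase transitions

Every $\lambda\ge1$ arises from some $W$ with values $\pm1$. Theorems 1 and 2 therefore imply
$$\Phi(\lambda)=\inf_g\,\big(1-Q_\lambda(g)/3\big).\tag{7}$$
For $\lambda<4$, the vector (3) attains the infimum. For $\lambda\ge4$, long uniform vectors approach it. Each function in the infimum is affine in $\lambda$, with slope $\frac13\sum_ig_i^2$, so $\Phi$ is concave.

**Theorem 5** *On $(1,4)$, the function $\Phi$ fails to be differentiable exactly at the points $4\cos^2(\pi/N)$, $N\ge4$. Elsewhere in $(1,4)$, $\Phi'(\lambda)=\frac13\sum_ig_i^2$, with $g$ as in (3). The function is not affine on any open subinterval of $(2,4)$. As $\lambda$ increases to 4, $1-\Phi(\lambda)\sim(4-\lambda)^{3/2}/(6\pi)$.*

**Proof:** Away from the listed points, $k$ is locally constant, so (1) is analytic. Its derivative is the slope of the affine function in (7) that touches it.

At $\omega=\pi/N$, the limit of the vectors (3) from smaller $\lambda$ is $(h_1,\ldots,h_{N-2})/y_{N-2}$. By continuity, it attains (7). So does the vector (3) itself, which has $\nu=1$ and is the average of that limit and its shift by one place. The average has a strictly smaller sum of squares. Thus $\Phi$ has two supporting lines of different slopes.

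Suppose that $\Phi$ is affine on an open subinterval of $(2,4)$. Take the vector (3) at a point of this interval; it has $k\ge3$ entries. Its affine function coincides with $\Phi$ on the interval, so $g$ maximizes $Q_{\lambda'}$ for every $\lambda'$ there. Since its entries are positive, $g_{i-1}+g_{i+1}-(\lambda'-2)g_i$ is the same for all $1\le i\le k$. Comparing two values of $\lambda'$ shows that $g$ is constant. But $g_1<g_2$ when $k\ge3$, by the cosine formula in the proof of Lemma 1.

Finally, as $\omega\to0$, the denominator in (1) is $\pi/\omega+O(1)$, and $4-\lambda\sim4\omega^2$. ■

These transitions are not artifacts of the particular solution we chose. Every optimal solution reflects them.

**Theorem 6** *Let $1<\lambda<4$, with $\pi/\omega$ not an integer. With probability tending to 1, every optimal solution $x$ of Linear Program 1 satisfies*
$$\sum_{e\ \mathrm{forward}}w_ex_e=\Big(\frac{\alpha}{3}\sum_ig_i^2+o(1)\Big)M .$$

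**Proof:** Call the left side $F$. Multiply all forward weights by a rational $t$ close to 1. After clearing denominators, Theorem 1 applies to the new weights, with ratio $t\lambda$. The solution $x$ is still feasible, so
$$(t-1)F\ge\beta\big(\Phi(t\lambda)-\Phi(\lambda)-o(1)\big)M .$$
Letting $t\to1$ from both sides gives $F=(\alpha\Phi'(\lambda)+o(1))M$. Now apply Theorem 5. ■

For example, the weighted average value of a forward edge tends to $1/6$ throughout $1<\lambda<2$. It drops to $1/8$ as $\lambda$ passes 2.

## Edge-disjoint cycles

With one or two voters, all weights are equal, so Theorem 1 also gives the limit of DISJ. In particular, reverse each edge of a transitive tournament independently with probability $q\in(0,1/2]$. The maximum number of edge-disjoint 3-cycles is then
$$\big(q\,\Phi((1-q)/q)+o(1)\big)M,$$
and allowing longer cycles gains only $o(M)$.

With more voters, edge-disjoint cycles can waste weight. The shape of $\Phi$ tells us exactly when this matters.

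**Theorem 7** *Consider Condorcet's model with fixed $n\ge3$ and $1/2\le p<1$. If*
$$\Big(\frac p{1-p}\Big)^n>2\qquad\text{and}\qquad\Pr(W>0)<4\Pr(W<0),$$
*then $\mathrm{DISJ}\le(1-c)\,\mathrm{LP}$ with probability tending to 1, for some constant $c>0$. Otherwise, $\mathrm{DISJ}=(1-o(1))\,\mathrm{LP}$.*

**Proof:** Let $z=p/(1-p)$. For $1\le w\le n$, put $\alpha_w=\Pr(W\ge w)$, $\beta_w=\Pr(W\le-w)$ and $\lambda_w=\alpha_w/\beta_w$. Since $\Pr(W=w)=z^w\Pr(W=-w)$, we have $1\le\lambda_1\le\cdots\le\lambda_n=z^n$. Moreover, $\lambda_1<\lambda_n$ when $p>1/2$, because $n\ge3$. Also $\beta=\sum_w\beta_w$ and $\beta\lambda=\sum_w\beta_w\lambda_w$.

Suppose first that $\lambda_n>2$ and $\lambda_1<4$. The value of an edge-disjoint family is the sum over $w$ of the number of its cycles that use only edges of weight at least $w$. Apply Theorem 1 to each of these subgraphs, with unit weights. This gives
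$$\mathrm{DISJ}\le\Big(\sum_w\beta_w\Phi(\lambda_w)+o(1)\Big)M .$$
The interval $(\lambda_1,\lambda_n)$ meets $(2,4)$, so the concave function $\Phi$ is not affine on it. By Jensen's inequality, the sum is strictly less than $\beta\Phi(\lambda)$.

Suppose next that $z^n\le2$. For each weight $w$ that occurs, apply Theorem 1 to the edges of weight exactly $w$. In this subgraph $\mathrm{DISJ}=\mathrm{SEQ}$, and the ratio $z^w$ lies in $[1,2]$, where $\Phi(\lambda)=(\lambda+3)/6$. The bounds add up to $((\alpha+3\beta)/6-o(1))M$. This is $(1-o(1))\mathrm{LP}$, because $\lambda\le z^n\le2$.

Suppose finally that $\lambda_1\ge4$, so that $\alpha_w\ge4\beta_w$ for all $w$. Label each backward edge with its weight. Independently give each forward edge at most one random label, no larger than its weight, so that a pair yields a forward edge labeled $w$ with probability $4\Pr(W=-w)$. The inequalities $\alpha_w\ge4\beta_w$ allow this, by allocating the labels in decreasing order. By Theorem 1 with unit weights, the edges labeled $w$ contain $(\Pr(W=-w)-o(1))M$ edge-disjoint cycles. Each has minimum weight at least $w$. Hence $\mathrm{DISJ}\ge(\beta-o(1))M$. ■

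## Numerical values

Table 1 evaluates the formula for five voters, the setting of the experiments in [7]. Those experiments report the deviation of the bound from the optimal *Kemeny distance*, which also counts the minority votes on every pair. The optimal distance is $(n(1-p)+o(1))M$, so the relative deviation tends to $\beta(1-\Phi(\lambda))/(n(1-p))$.

| $p$ | $\lambda$ | Tiers | Limit of LP/OPT | Limiting deviation |
|---|---|---|---|---|
| 0.50 | 1 | 2 | 0.667 | 12.5% |
| 0.55 | 1.708 | 2 | 0.785 | 6.8% |
| 0.58 | 2.367 | 3 | 0.878 | 3.4% |
| 0.60 | 2.953 | 4 | 0.940 | 1.5% |
| 0.62 | 3.700 | 10 | 0.991 | 0.2% |

Table 1: Limits for five voters, computed from (1).

The transitions accumulate at $p\approx0.627$, above which the limiting deviation is zero. The deviations reported in [7] were usually below 0.4%, so at low consensus that accuracy does not persist as candidates are added. By Theorem 7, overlapping cycles give a constant-factor gain for five voters exactly when $p$ lies between approximately 0.535 and 0.673.

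## Conclusions

We determined the limiting strength of the linear programming bound for Kemeny rankings in Condorcet's model, for every fixed number of voters and every fixed $p\in[1/2,1)$. The upper bound comes from cutting the correct ranking into tiers. The lower bound comes from an explicit packing of 3-cycles, which a suitable sequence of greedy subtractions realizes up to lower-order terms. The formula has infinitely many phase transitions, and its shape determines when overlapping cycles improve on edge-disjoint ones.

Several questions remain. We have not shown that every optimal solution is close to the tier solution, and we have no rate of convergence. Our result on SEQ concerns the best sequence of cycles, so it does not give the limit of the MaxFlow heuristic of [7]. The limit of DISJ inside the range identified by Theorem 7 is also open.

## References

[1] Nir Ailon, Moses Charikar, and Alantha Newman. Aggregating inconsistent information: Ranking and clustering. *JACM*, 55(5):23, 2008.

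[2] Alnur Ali and Marina Meilă. Experiments with Kemeny ranking: What works when? *Mathematical Social Sciences*, 64:28–40, 2012.

[3] John Bartholdi, III, Craig Tovey, and Michael Trick. Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare*, 6:157–165, 1989.

[4] Sami Beraha, Joseph Kahane, and Norman Weiss. Limits of chromatic zeros of some families of maps. *J. Combin. Theory B*, 28:52–65, 1980.

[5] Mark Braverman and Elchanan Mossel. Noisy sorting without resampling. *SODA*, pages 268–276, 2008.

[6] Xujin Chen, Guoli Ding, Wenan Zang, and Qiulan Zhao. Ranking tournaments with no errors, I and II. *J. Combin. Theory B*, 2020.

[7] Vincent Conitzer, Andrew Davenport, and Jayant Kalagnanam. Improved bounds for computing Kemeny rankings. *AAAI*, 2006.

[8] Andrew Davenport and Jayant Kalagnanam. A computational study of the Kemeny rule for preference aggregation. *AAAI*, pages 697–702, 2004.

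[9] Alberto Del Pia, Aida Khajavirad, and Dmitriy Kunisky. Linear programming and community detection. arXiv:2006.03213.

[10] Peter Frankl and Vojtěch Rödl. Near perfect coverings in graphs and hypergraphs. *European J. Combin.*, 6:317–326, 1985.

[11] Penny Haxell and Vojtěch Rödl. Integer and fractional packings in dense graphs. *Combinatorica*, 21:13–38, 2001.

[12] Zeev Nutov and Raphael Yuster. Packing directed cycles efficiently. *Discrete Applied Mathematics*, 155:82–91, 2007.

[13] Nicholas Pippenger and Joel Spencer. Asymptotic behavior of the chromatic index for hypergraphs. *J. Combin. Theory A*, 51:24–42, 1989.

[14] Ge Song, Mengxi Yang, and Wenan Zang. Tournament ranking: Duality and efficiency. arXiv:2606.31565, 2026.

[15] Peyton Young. Optimal voting rules. *J. Econ. Persp.*, 9(1):51–64, 1995.
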